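# Who Pays for Linepack? Cournot Equilibria in Nonlinear Transient Gas Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine who gains and who loses when strategic suppliers use a gas network as storage. Identical Cournot firms with linear demand and a linear, time-dependent purchase cost share a passive horizontal network. The network may contain cycles and obeys the semilinear isothermal Euler equations. We assume that the static Cournot flows are uncongested and vanish in no pipe, and we study the limit of slowly varying market data, with a ramp limit acting on an intermediate time scale. In this regime equilibria exist, and we compute the leading effect of linepacking on surplus in every equilibrium. Unless the cost is constant, consumers as a group strictly lose and firms as a group strictly gain. For constant demand and a cyclic cost, welfare rises at low load and falls at high load, with explicit thresholds that do not depend on the network. A preannounced linepack corridor removes the consumers' loss and raises welfare. For a single friction-dominated pipe, we prove a counterpart without any separation of time scales: the price can be below the static one only while the injection is at its lower bound.

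## 1 Introduction

A gas network both transports and stores. Suppliers can buy gas when it is cheap, keep it in the pipes as *linepack*, and sell it later. Since they share the pipes, their competition is a generalized Nash equilibrium problem (GNEP) constrained by partial differential equations (PDEs). Grimm, Hintermüller, Huber, Schewe, Schmidt, and Zöttl [8] introduced such a game and asked which market participants benefit from linepacking. They proved existence of an equilibrium for a linearized model with artificial viscosity, and they examined the economic question numerically on one pipe. In their instance, welfare increases with the upper pressure bound, while consumer surplus first stays constant and then increases.

In this work, we answer the question analytically, for the nonlinear hyperbolic equations on networks. Consider $M$ identical firms with linear demand and cost in an uncongested network without flow reversal. Let the market data vary slowly, and let the flows obey a ramp limit on an intermediate time scale. Theorem 4.3 shows that in every equilibrium, relative to the static Cournot outcome, consumer surplus, total profit, and welfare change asymptotically by

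$$
-\frac{M}{M+1}R,\qquad S+\frac{M-1}{M+1}R,\qquad S-\frac{R}{M+1}.
$$

Here $S$ is the saving in purchase cost and $R$ is a network rent. Both are explicit integrals of stationary pressure profiles, and both are positive unless the cost is constant.

The reason is that transport needs a pressure drop, and a pressure drop uses up storage room. Once storage has a value, firms therefore deliver less, although the network could carry more. This contraction adds to the one caused by market power, and it can outweigh the savings. For example, take three firms, pressure bounds of 40 and 70 bar, constant demand, and a cyclic cost. On every network that satisfies our assumptions, the limiting welfare effect is positive if the load stays below 76 % of stationary capacity and negative if it stays above 85 %.

Three lines of earlier work are closely related. The first concerns equilibria under gas physics. The model of [8] was extended to coupled hydrogen and electricity markets in [5]. Bongarti and Hintermüller [1] removed the viscosity and obtained existence and optimality conditions for linear hyperbolic dynamics, including linearized gas flow on trees. For stationary nonlinear flow, [7] shows that nonconvexity defeats the usual equilibrium techniques. These papers do not determine how the gains from linepack are divided.

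The second line is the economics of storage. The trade-off between transport and linepack flexibility, and its description by the two extreme stationary pressure profiles, appear in Keyaerts et al. [9], who study balancing rules. We derive its equilibrium consequences from the transient equations. That storage can lower welfare under imperfect competition is known for electricity [13]. Other models of strategic storage give a welfare gain in the absence of financial positions [3]. The effect studied here comes from friction, which makes storage capacity depend on throughput.

The third line supplies our tools. Linear Cournot games have a potential [14], which is also used in [8]. Our energy estimate follows the modified-energy approach to damped waves on networks [6], and following a path of steady states is the quasi-static method of [2]. For comparison principles in friction-dominated flow, see [11]. We combine stability estimates that are uniform in the time horizon with explicit unilateral deviations. This covers all equilibria and needs neither multipliers nor a convex feasible set.

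Section 2 states the game. Section 3 analyzes the flow equations, and Section 4 proves the main theorem. Section 5 gives the load thresholds and the corridor rule. Section 6 treats a single pipe at arbitrary time scales, and Section 7 concludes.

**Notations** We write $a_\pm=\max\{\pm a,0\}$, and $\mathbf 1$ is the vector of ones. The norm of $L^2$ on the network is $\|\cdot\|$, and $\|\cdot\|_*$ is its essential supremum over time. The supremum norm is $\|\cdot\|_\infty$. The positive constants $C$ and $k$ may change from line to line. In Sections 3–5 they do not depend on the horizon $T$ or the ramp limit $r$.

## 2 A GNEP Model with Nonlinear Gas Transport

Let $G=(V,E)$ be a finite connected directed graph. Each edge $e$ is a horizontal pipe $(0,L_e)$ with cross-section $A_e>0$ and friction constant $\sigma_e>0$. We regard $A$ and $\sigma$ as functions on the union of the pipes, which we also call $G$. In units in which the speed of sound is one, pressure $p$ and mass flow $q$ satisfy the ISO2 system [4]

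$$
Ap_t+q_x=0,\qquad A^{-1}q_t+p_x=-\frac{\sigma q|q|}{2p}. \tag{2.1}
$$

Gas is injected at total rate $u$, divided among the nodes in fixed shares $\vartheta_v\ge0$ with sum one. It is delivered at $N$ market nodes at rates $d=(d_v)$, and we extend $d$ by zero to $V$. Let $(\operatorname{div}q)_v$ be the net flow from node $v$ into the adjacent pipes. The node conditions are

$$
p\text{ is continuous on }G,\qquad \operatorname{div}q=u\vartheta-d. \tag{2.2}
$$

The linepack $\ell=\int_GAp$ then satisfies $\ell'=u-\mathbf 1\cdot d$.

We first describe the stationary states. Given $d$, the stationary flow $Q(d)$ is the unique minimizer of $\sum_e\sigma_eL_e|Q_e|^3$ subject to $\operatorname{div}Q=(\mathbf 1\cdot d)\vartheta-d$. Its optimality condition provides a continuous function $h=h(d)$ on $G$ with $h_x=\sigma Q|Q|$. We normalize $\min h=0$ and set $H=\max h$. Uniqueness gives

$$
h(\eta d)=\eta^2h(d)\qquad\text{for }\eta>0. \tag{2.3}
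$$

The stationary pressures are $P=\sqrt{\gamma-h}$ with $\gamma>H$. Their linepack increases strictly with $\gamma$, so we can label the stationary states by $z=(d,\ell)$ and write them as $Y(z)=(P(z),Q(d))$.

Call $z$ *regular* if this state exists and $Q_e(d)\neq0$ for all $e$. By the implicit function theorem, the regular points form an open set on which $Y$ is smooth. Moreover, $\partial_\ell P=(P\int_GA/P)^{-1}>0$.

Fix pressure bounds $0<\underline p<\bar p$. If $H<\bar p^2-\underline p^2$, the fullest and the emptiest admissible stationary states are given by

$$
P^+=\sqrt{\bar p^2-h},\qquad P^-=\sqrt{\underline p^2+H-h},\qquad \ell^\pm(d)=\int_GAP^\pm .
$$

By (2.3), scaling up the deliveries narrows the interval $[\ell^-,\ell^+]$ from both sides, at the rates

$$
\begin{aligned}
R^+&:=-\frac{\mathrm d}{\mathrm d\eta}\ell^+(\eta d)\Big|_{\eta=1}=\int_G\frac{Ah}{P^+},\\
R^-&:=\frac{\mathrm d}{\mathrm d\eta}\ell^-(\eta d)\Big|_{\eta=1}=\int_G\frac{A(H-h)}{P^-}.
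\end{aligned} \tag{2.4}
$$

We now turn to the market. The inverse demand at node $v$ is $\beta_v-\alpha_vd_v$, and gas is bought at unit cost $c$. These data are functions of $s\in[0,1]$. On the horizon $[0,T]$, every function of $s$ is evaluated at $s=t/T$. A dot denotes $\mathrm d/\mathrm ds$ and a prime denotes $\mathrm d/\mathrm dt$.

Firm $i\in\{1,\dots,M\}$ chooses Lipschitz continuous purchases $u_i$ and deliveries $d_i=(d_{i,v})$. With $u=\sum_iu_i$ and $d=\sum_id_i$, it solves

$$
\begin{aligned}
\max_{u_i,d_i}\quad&\int_0^T\Big(\sum_v(\beta_v-\alpha_vd_v)\,d_{i,v}-c\,u_i\Big)\mathrm dt\\
\text{s.t.}\quad&\int_0^T(u_i-\mathbf 1\cdot d_i)\,\mathrm dt=0,\\
&|u'|\le r,\quad |d_v'|\le r\ \text{ for all }v,\quad u(0)=\mathbf 1\cdot d(0),\\
&\underline p\le p\le\bar p\quad\text{on }G\times[0,T].
\end{aligned} \tag{2.5}
$$

The initial linepack $\ell^0$ is given. The last constraint requires that (2.1)–(2.2) has a Lipschitz solution that starts from $Y(d(0),\ell^0)$ and obeys the bounds. An *equilibrium* is a strategy profile in which every firm attains its global maximum.

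Apart from the physics, (2.5) differs from the game in [8] in three respects.

- Firms choose flows only, and the initial state is the stationary one that carries the initial deliveries.
- A ramp limit replaces the penalty on time derivatives, and each firm's balance is an equality.
- There are no bounds on the flows themselves, so a firm can offset the trades of its rivals.

The last point is what permits statements about every equilibrium. The equilibria that we construct have positive flows, so they remain equilibria if sign constraints are added.

With $\theta=M/(M+1)$, the static Cournot deliveries are

$$
d_v^0(s)=\theta\,\frac{\beta_v(s)-c(s)}{\alpha_v(s)}.
$$

From now on, $h,H,P^\pm,\ell^\pm,R^\pm$ are evaluated at $d^0(s)$ unless another argument is shown.

**Assumption 2.1** *The functions $\alpha_v,\beta_v,c$ belong to $C^1([0,1])$, and the following holds for all $s$.*

1. *We have $\alpha_v>0$ and $\beta_v>c$ at every market node.*
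2. *No static flow vanishes: $Q_e(d^0(s))\ne0$ for all $e\in E$.*
3. *There is no congestion: $H<\bar p^2-\underline p^2$ and $\ell^-<\ell^0<\ell^+$.*

The second condition is automatic on a tree with one entry whose other leaves are markets. The two quantities that govern the outcome are

$$
\begin{aligned}
S&=\int_0^1\big(\dot c_+(\ell^+-\ell^0)+\dot c_-(\ell^0-\ell^-)\big)\,\mathrm ds,\\
R&=\int_0^1\big(\dot c_+R^++\dot c_-R^-\big)\,\mathrm ds.
\end{aligned} \tag{2.6}
$$

Under Assumption 2.1, both are positive unless $c$ is constant.

## 3 Well-Posedness and Stability on Long Horizons

A *schedule* is a pair $z=(d,\ell)$ in which $d$ and $\ell'$ are Lipschitz and $\ell'(0)=0$. It determines the injection $u=\mathbf 1\cdot d+\ell'$ and the initial state $Y(z(0))$. We measure its speed by

$$
[z]=\|d'\|_\infty+\|\ell'\|_\infty+\|\ell''\|_\infty .
$$

For $y=(p,q)$, write (2.1) as $Ky_t+Jy_x+F(y)=0$, where

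$$
K=\begin{pmatrix}A&0\\0&A^{-1}\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
F(y)=\begin{pmatrix}0\\ \sigma q|q|/(2p)\end{pmatrix}.
$$

The Riemann invariants $p\pm q/A$ travel at speeds $\pm1$. At each node, (2.2) expresses the outgoing invariants linearly in terms of the incoming ones and the nodal flow. Integration along characteristics and Gronwall's lemma therefore give the usual local theory. A unique Lipschitz solution exists as long as its values stay in a compact subset of $\{p>0\}$. For fixed $T$, solutions with values in such a set depend continuously on their initial and nodal data in the supremum norm.

We need estimates that are uniform in $T$. Fix a compact set $Z$ of regular points and put $B(z)=F'(Y(z))$. Since $P_x=-\sigma Q|Q|/(2P)$, the linearized system $Kw_t+Jw_x+B(z)w=g$ reads

$$
\begin{aligned}
A(w_p)_t+(w_q)_x&=g_p,\\
\frac PA(w_q)_t+(Pw_p)_x+\sigma|Q|w_q&=Pg_q.
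\end{aligned} \tag{3.1}
$$

The weight $P$ is continuous at the nodes. This is why the next estimate also holds on networks with cycles.

**Lemma 3.1** *There are $\delta_1,k,C>0$, depending only on $Z$ and the network, with the following property. Let $z:[0,T]\to Z$ be Lipschitz with $\|z'\|_\infty\le\delta_1$. Let $w$ be a Lipschitz solution of (3.1) with $w(0)=0$ and with $w_p$ continuous on $G$. Put $b=\operatorname{div}w_q$ and $\mu=\int_GAw_p$. Then*

$$
\|w(t)\|^2\le C\int_0^te^{-k(t-\tau)}\big(\|g\|^2+|b|^2+\mu^2\big)(\tau)\,\mathrm d\tau. \tag{3.2}
$$

*Proof.* Let $|w_p|_V$ be the Euclidean norm of the nodal values of $w_p$, and abbreviate $D=\|g\|^2+|b|^2+\mu^2$. We use three functionals.

The first is $I_0=\frac12\int_GP(Aw_p^2+w_q^2/A)$. Multiply the equations (3.1) by $Pw_p$ and $w_q$, respectively, and integrate. The spatial derivatives contribute $-\int_G(Pw_pw_q)_x=\sum_vP(v)w_p(v)b_v$. As $|Q|$ is bounded away from zero on $Z$, we get

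$$
I_0'\le-k\|w_q\|^2+C\big(\delta_1\|w\|^2+\|w\|\|g\|+|w_p|_V|b|\big).
$$

For the second, let $H^1(G)$ consist of the continuous functions that are $H^1$ on each pipe, and let $|G|$ be the total length. Let $\psi\in H^1(G)$ be the mean-zero solution of

$$
\int_G\psi_x\chi_x=\int_G\Big(Aw_p-\frac{\mu}{|G|}\Big)\chi\qquad\text{for all }\chi\in H^1(G). \tag{3.3}
$$

Poincaré's inequality gives $\|\psi_x\|\le C\|w_p\|$. For $\chi$ with mean zero, differentiation in time gives

$$
\int_G\psi_{xt}\chi_x=\int_G(g_p\chi+w_q\chi_x)+\sum_vb_v\chi(v).
$$

Hence $\|\psi_{xt}\|\le C(\|g\|+\|w_q\|+|b|)$. Put $I_1=\int_GPw_q\psi_x/A$. The second equation of (3.1), together with (3.3) for $\chi=Pw_p$ and Young's inequality, yields

$$
I_1'\le-k\|w_p\|^2+C\big(\|w_q\|^2+D\big).
$$

The third is $I_2=\sum_e\int_0^{L_e}(2x/L_e-1)\,w_pw_q\,\mathrm dx$. From

$$
(w_pw_q)_t=-\tfrac12\big(Aw_p^2+w_q^2/A\big)_x+O\big(|w|^2+|w||g|\big)
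$$

and integration by parts, we obtain

$$
I_2'\le-k|w_p|_V^2+C\big(\|w\|^2+D\big).
$$

Set $I=I_0+\varepsilon I_1+\varepsilon^2I_2$, and choose first $\varepsilon$ and then $\delta_1$ small. Then $I$ is equivalent to $\|w\|^2$, and Young's inequality gives $I'\le-kI+CD$. This implies (3.2). ∎

**Proposition 3.2** *There are $\delta_0,C>0$, independent of $T$, with the following property. If a schedule $z$ takes values in $Z$ and $[z]\le\delta\le\delta_0$, then the solution $y$ exists on $[0,T]$, and $\varrho=y-Y(z)$ satisfies*

$$
\|\varrho\|_\infty\le C\delta. \tag{3.4}
$$

*For two such schedules,*

$$
\|\tilde\varrho-\varrho\|_\infty\le C\big([\tilde z-z]+\delta\|\tilde z-z\|_\infty\big). \tag{3.5}
$$

*Proof.* Put $\mathcal N(z,\varrho)=F(Y(z)+\varrho)-F(Y(z))-B(z)\varrho$. For small $\varrho$, this function is smooth and vanishes to second order at $\varrho=0$. We have

$$
K\varrho_t+J\varrho_x+B(z)\varrho=-K\,Y(z)_t-\mathcal N(z,\varrho), \tag{3.6}
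$$

with $\varrho(0)=0$, $\operatorname{div}\varrho_q=\ell'\vartheta$, and $\int_GA\varrho_p=0$.

Work on an initial time interval on which $\|\varrho\|_\infty\le\varepsilon$, where $\varepsilon$ is a small constant. Lemma 3.1 gives

$$
\|\varrho\|_*\le C(\delta+\varepsilon\|\varrho\|_\infty).
$$

Next, extend $y$ to negative times by its stationary initial value. Its backward difference quotients in time are Lipschitz and vanish at $t=0$, so Lemma 3.1 applies to them. By dominated convergence, (3.2) holds for $w=y_t$ and almost every $t$, with

$$
g=(B(z)-F'(y))\,y_t,\qquad b=u'\vartheta-d',\qquad\mu=\ell'.
$$

Thus $\|y_t\|_*\le C(\delta+\varepsilon\|y_t\|_*)$, and so $\|y_t\|_*\le C\delta$ if $\varepsilon$ is small.

Equation (3.6) can be written as $J\varrho_x=-Ky_t-B(z)\varrho-\mathcal N$. The Sobolev embedding on each pipe now gives

$$
\|\varrho\|_\infty\le C(\|\varrho\|_*+\|\varrho_x\|_*)\le C(\delta+\varepsilon\|\varrho\|_\infty).
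$$

Fix $\varepsilon$ so that the last term can be absorbed. For small $\delta_0$ we get $\|\varrho\|_\infty\le C\delta<\varepsilon$. Continuation proves existence on $[0,T]$ and (3.4).

For (3.5), put $w=\tilde\varrho-\varrho$ and

$$
\Delta=[\tilde z-z]+\delta\|\tilde z-z\|_\infty+\delta\|w\|_\infty.
$$

By smoothness and (3.4), both $Y(\tilde z)_t-Y(z)_t$ and

$$
f:=(B(\tilde z)-B(z))\tilde\varrho+\mathcal N(\tilde z,\tilde\varrho)-\mathcal N(z,\varrho)
$$

are bounded by $C\Delta$. Subtracting the two equations (3.6) and applying Lemma 3.1 gives $\|w\|_*\le C\Delta$.

As before, (3.2) also applies to $\tilde y_t-y_t$, now with $|b|+|\mu|\le C[\tilde z-z]$ and

$$
g=(B(z)-F'(y))(\tilde y_t-y_t)-(F'(\tilde y)-F'(y))\,\tilde y_t.
$$

Here $\|g\|_*\le C\delta\|\tilde y_t-y_t\|_*+C\Delta$, so $\|\tilde y_t-y_t\|_*\le C\Delta$ for small $\delta_0$. Finally,

$$
Jw_x=-K(\tilde y_t-y_t)-B(z)w-f.
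$$

Hence $\|w\|_\infty\le C\Delta$. Absorbing the term $\delta\|w\|_\infty$ proves (3.5). ∎

## 4 Analysis of the Equilibria

Call a schedule *feasible* if $\ell(0)=\ell(T)=\ell^0$ and it satisfies the ramp limits and pressure bounds in (2.5). Define

$$
\langle f,g\rangle=\int_0^T\sum_v\alpha_vf_vg_v\,\mathrm dt,\qquad
\|f\|_\alpha^2=\langle f,f\rangle,\qquad
\Sigma(\ell)=-\int_0^Tc\,\ell'\,\mathrm dt.
$$

The last quantity is the saving in purchase cost. For a feasible schedule,

$$
\Sigma(\ell)=\int_0^1\dot c(s)\big(\ell(Ts)-\ell^0\big)\,\mathrm ds, \tag{4.1}
$$

so the pressure bounds imply $|\Sigma(\ell)|\le C$. Consumer surplus, total profit, and welfare are

$$
\mathrm{CS}=\tfrac12\|d\|_\alpha^2,\qquad
\Pi=\langle\theta^{-1}d^0-d,d\rangle+\Sigma(\ell),\qquad
W=\mathrm{CS}+\Pi.
$$

A superscript $0$ denotes their values at the static schedule $z^0=(d^0,\ell^0)$.

**Lemma 4.1** *The schedule $z$ of an equilibrium satisfies*

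$$
\theta^{-1}\langle d^0-d,\tilde d-d\rangle-\|\tilde d-d\|_\alpha^2+\Sigma(\tilde\ell)-\Sigma(\ell)\le0 \tag{4.2}
$$

*for all feasible $\tilde z$. If $z$ maximizes*

$$
\Phi(z)=\Sigma(\ell)-\frac1{2\theta}\|d-d^0\|_\alpha^2
$$

*over the feasible schedules, then $u_i=u/M$, $d_i=d/M$ is an equilibrium.*

*Proof.* The admissible deviations of firm $i$ consist exactly in adding $(\tilde u-u,\tilde d-d)$ to its strategy for some feasible $\tilde z$. This changes its profit by

$$
\langle\theta^{-1}d^0-d-d_i,\tilde d-d\rangle-\|\tilde d-d\|_\alpha^2+\Sigma(\tilde\ell)-\Sigma(\ell).
$$

Averaging over $i$ gives (4.2). If $d_i=d/M$, the change equals

$$
\Phi(\tilde z)-\Phi(z)-\Big(1-\frac1{2\theta}\Big)\|\tilde d-d\|_\alpha^2.
$$

This is nonpositive at a maximizer because $\theta\ge\frac12$. ∎

The proof applies to any shared constraint on the aggregate flows. For instance, suppose that linepacking is prohibited by requiring $\ell\equiv\ell^0$, and that $z^0$ is feasible. Then (4.2) with $\tilde z=z^0$ forces $d=d^0$. The static outcome is therefore also the outcome of the transient game without linepacking.

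Fix $\nu>0$ so small that the compact set

$$
Z=\big\{(d,\ell):\ |d-d^0(s)|\le\nu\ \text{ and }\ \ell^-(s)-\nu\le\ell\le\ell^+(s)+\nu\ \text{ for some }s\big\}
$$

consists of regular points. The next lemma places the relevant schedules within the scope of Proposition 3.2.

**Lemma 4.2** *Fix $C_0>0$. If $r$ is sufficiently small and $rT\ge1$, then every feasible schedule with $\|d-d^0\|_\alpha^2\le C_0$ satisfies*

$$
\|d-d^0\|_\infty\le Cr^{1/3},\qquad[z]\le Cr^{1/2},\qquad
\ell^--Cr^{1/3}\le\ell\le\ell^++Cr^{1/3}.
$$

*Proof.* Let $f$ be a component of $d-d^0$. Then $|f'|\le Cr$ and $\min f^2\le C/T\le Cr$. The oscillation of $f^3$ is at most $3\int f^2|f'|\le Cr$. This gives the first estimate.

The function $\ell$ is bounded, and $|\ell''|\le(N+1)r$. Given $t$, let $t_0\le t$ be the last zero of $\ell'$. Since $\ell$ is monotone on $[t_0,t]$,

$$
\ell'(t)^2=2\int_{t_0}^t\ell'\ell''\le2(N+1)r\,|\ell(t)-\ell(t_0)|\le Cr.
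$$

This gives the second estimate.

Consider the maximal initial interval on which $\ell^--\nu\le\ell\le\ell^++\nu$. There, (3.4) gives $P(d^0,\ell)=p+O(r^{1/3})$. We have $\underline p\le p\le\bar p$, while $\max P^+=\bar p$, $\min P^-=\underline p$, and $\partial_\ell P\ge k$ on $Z$. The third estimate follows on this interval. Once $Cr^{1/3}<\nu$, the interval must be all of $[0,T]$. ∎

We also need an approximation fact. Let $f^-<\ell^0<f^+$ be bounded functions on $[0,1]$, with $f^+$ lower and $f^-$ upper semicontinuous. A *profile between $f^-$ and $f^+$* is a smooth function $\lambda(s)$ with $f^-<\lambda<f^+$ that equals $\ell^0$ near $0$ and $1$. By (4.1), $\Sigma(\lambda)$ does not depend on $T$, and

$$
\sup_\lambda\Sigma(\lambda)=\int_0^1\big(\dot c_+(f^+-\ell^0)+\dot c_-(\ell^0-f^-)\big)\,\mathrm ds. \tag{4.3}
$$

Indeed, a positive lower semicontinuous function on an open set is the increasing limit of nonnegative, smooth, compactly supported functions lying strictly below it. Apply this within $(0,1)$ to $f^+-\ell^0$ on $\{\dot c>0\}$ and to $\ell^0-f^-$ on $\{\dot c<0\}$.

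We study the limit

$$
r\to0,\qquad rT\to\infty, \tag{4.4}
$$

with the network and the data on $[0,1]$ fixed. It says that ramping is slow compared with the relaxation of the network and fast compared with changes in the market. The static surpluses are of order $T$, and the following theorem identifies the next term.

**Theorem 4.3** *Let Assumption 2.1 hold.*

*(a) If $r$ is small enough and $rT$ is large enough, then the game (2.5) has an equilibrium in which all purchases and deliveries are positive.*

*(b) Along any sequence satisfying (4.4), and for any choice of equilibria,*

$$
\begin{aligned}
\mathrm{CS}-\mathrm{CS}^0&\to-\frac M{M+1}R,\\
\Pi-\Pi^0&\to S+\frac{M-1}{M+1}R,\\
W-W^0&\to S-\frac R{M+1}.
\end{aligned} \tag{4.5}
$$

*In particular, if $c$ is not constant, $r$ is small enough, and $rT$ is large enough, then every equilibrium has $\mathrm{CS}<\mathrm{CS}^0$ and $\Pi>\Pi^0$.*

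*(c) Suppose in addition that, for almost every $s$, the function $h$ has exactly one minimizer and one maximizer on $G$. Then, in the same limit, the price increases $\alpha_v(d_v^0-d_v)$ satisfy*

$$
\int_0^T\sum_v\alpha_v(d_v^0-d_v)\,\varphi_v\,\mathrm dt\ \to\
\theta\int_0^1\big(\dot c_-\nabla\ell^-(d^0)-\dot c_+\nabla\ell^+(d^0)\big)\cdot\varphi\,\mathrm ds
$$

*for every $\varphi\in C^1([0,1];\mathbb R^N)$.*

*Proof.* The proof has four steps. After establishing existence, we show that equilibria realize the saving $S$. We then construct deviations that exchange deliveries for storage, and finally we evaluate them.

**Step 1.** Let $\lambda$ be a profile between $\ell^-$ and $\ell^+$. The schedule $(d^0,\lambda)$ has speed $O(1/T)$, and its stationary pressures stay away from the bounds. By (3.4), it is feasible once $r$ is small and $rT$ is large. This applies in particular to $z^0$.

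We have $\Phi(z^0)=0$ and $|\Sigma|\le C$. Hence $\Phi$ has a maximizing sequence along which $\|d-d^0\|_\alpha^2\le C$. By Lemma 4.2, these schedules take values in $Z$ and have speed at most $Cr^{1/2}$. By the Arzelà–Ascoli theorem, $(d,\ell,\ell')$ converges uniformly along a subsequence.

The limit satisfies the same estimates, the ramp limits, and the endpoint conditions. Its solution exists by Proposition 3.2 and obeys the pressure bounds by continuous dependence. Thus $\Phi$ has a maximizer, and Lemma 4.1 gives an equilibrium. Its flows are positive by Lemma 4.2. This proves (a).

**Step 2.** Consider any sequence of equilibria as in (b). We omit the sequence index. Taking $\tilde z=(d^0,\lambda)$ in (4.2) gives

$$
\frac1M\|d-d^0\|_\alpha^2\le\Sigma(\ell)-\Sigma(\lambda). \tag{4.6}
$$

The choice $\lambda=\ell^0$ shows that Lemma 4.2 applies. By (4.1), it follows that $\Sigma(\ell)\le S+Cr^{1/3}$. By (4.3), $\Sigma(\lambda)$ can be made arbitrarily close to $S$. Therefore (4.6) implies

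$$
\Sigma(\ell)\to S,\qquad\|d-d^0\|_\alpha\to0. \tag{4.7}
$$

This does not yet determine the change in consumer surplus, because $\|d^0\|_\alpha$ grows like $\sqrt T$.

**Step 3.** Fix $\varphi\in C^1([0,1];\mathbb R^N)$ and define

$$
\begin{aligned}
m^+(s)&=\min_{x:\,P^+(x)=\bar p}\Big(-\frac{\partial_dP\cdot\varphi}{\partial_\ell P}\Big)(d^0,\ell^+)(x),\\
m^-(s)&=\max_{x:\,P^-(x)=\underline p}\Big(-\frac{\partial_dP\cdot\varphi}{\partial_\ell P}\Big)(d^0,\ell^-)(x).
\end{aligned}
$$

The two contact sets are closed in $[0,1]\times G$. Hence $m^+$ is lower and $m^-$ is upper semicontinuous, and both are bounded. We claim that

$$
\limsup\ \langle d^0-d,\varphi\rangle\le\theta\int_0^1(\dot c_-m^--\dot c_+m^+)\,\mathrm ds. \tag{4.8}
$$

Both sides are positively homogeneous in $\varphi$. We may therefore assume that $\ell^-+m^-<\ell^0<\ell^++m^+$. Let $\lambda$ be a profile between $\ell^-+m^-$ and $\ell^++m^+$, and set

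$$
\hat z=(d^0+\varphi,\lambda),\qquad\zeta=\hat z-z,\qquad z^\eta=z+\eta\zeta.
$$

We show that, far enough along the sequence, $z^\eta$ is feasible for all small $\eta>0$.

The schedule $\hat z$ satisfies the endpoint conditions and eventually the ramp limits. These constraints are convex, so $z^\eta$ satisfies them too. For small $\eta$, it takes values in $Z$, and $[z^\eta]\le Cr^{1/2}$. Since $\|\zeta\|_\infty\le C$ and $[\zeta]\le Cr^{1/2}$, estimate (3.5) gives

$$
p^\eta-p=\eta\big(\partial_zP(z)\,\zeta+O(r^{1/2})+O(\eta)\big) \tag{4.9}
$$

uniformly on $G\times[0,T]$.

Next, there is $\xi>0$ such that, far enough along the sequence and at every point of $G\times[0,T]$,

$$
\begin{aligned}
p\ge\bar p-\xi\ &\Longrightarrow\ \partial_zP(z)\,\zeta\le-\xi,\\
p\le\underline p+\xi\ &\Longrightarrow\ \partial_zP(z)\,\zeta\ge\xi.
\end{aligned} \tag{4.10}
$$

Suppose that no $\xi$ works for the first implication. Then, along a subsequence, there are points $(x,t)$ at which $p\to\bar p$ and $\liminf\partial_zP(z)\zeta\ge0$. We may assume that $x\to x_*$, $t/T\to s$, and $\ell(t)\to\ell_*$. Lemma 4.2 and (3.4) give

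$$
d(t)\to d^0(s),\qquad\ell^-(s)\le\ell_*\le\ell^+(s),\qquad P(d^0(s),\ell_*)(x_*)=\bar p.
$$

Since $P$ increases strictly with $\ell$, this forces $\ell_*=\ell^+(s)$ and $P^+(x_*)=\bar p$. The limit of $\partial_zP(z)\zeta$ is then

$$
\partial_dP\cdot\varphi+\partial_\ell P\,(\lambda-\ell^+)<\partial_dP\cdot\varphi+\partial_\ell P\,m^+\le0,
$$

a contradiction. The second implication follows in the same way.

By (4.9) and (4.10), the pressure moves away from a bound wherever it is within $\xi$ of that bound. Elsewhere it changes by $O(\eta)$. Hence $z^\eta$ is feasible.

Insert $z^\eta$ into (4.2), divide by $\eta$, and let $\eta\downarrow0$ with $r$ and $T$ fixed. We obtain

$$
\theta^{-1}\langle d^0-d,\ d^0-d+\varphi\rangle\le\Sigma(\ell)-\Sigma(\lambda).
$$

By (4.7), $\limsup\langle d^0-d,\varphi\rangle\le\theta(S-\Sigma(\lambda))$. Optimizing over $\lambda$ by means of (4.3) proves (4.8).

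**Step 4.** Take $\varphi=d^0$. By (2.3), the contact sets do not change along the ray $\eta d^0$. At every upper contact point $x$ we can therefore differentiate the identity

$$
P\big(\eta d^0,\ell^+(\eta d^0)\big)(x)=\bar p
$$

at $\eta=1$. With (2.4), this gives $m^+=-R^+$. Likewise, $m^-=R^-$. For $\varphi=-d^0$, both signs are reversed. The two resulting inequalities (4.8) give

$$
\langle d^0-d,d^0\rangle\to\theta R. \tag{4.11}
$$

Now (4.5) follows from (4.7), (4.11), and the identities

$$
\begin{aligned}
\mathrm{CS}-\mathrm{CS}^0&=-\langle d^0-d,d^0\rangle+\tfrac12\|d-d^0\|_\alpha^2,\\
\Pi-\Pi^0&=\Sigma(\ell)+\Big(1-\frac1M\Big)\langle d^0-d,d^0\rangle-\|d-d^0\|_\alpha^2 .
\end{aligned}
$$

For (c), note that $h$ is affine on each pipe. A unique extremal point is thus a node, and it remains extremal for nearby $d$. Hence, for almost every $s$, the functions $\ell^\pm$ are differentiable at $d^0(s)$ and $m^\pm=\nabla\ell^\pm(d^0)\cdot\varphi$. Apply (4.8) to $\varphi$ and $-\varphi$. ∎

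**Remark 4.4** In [8], profit is split into linepack savings, static strategic profit, and network rent. In our notation, the first is $\Sigma(\ell)$ and the last is $\theta^{-1}\langle d^0-d,d\rangle$. By (4.7) and (4.11), they converge to $S$ and $R$. The network thus generates a rent even though it is uncongested.

## 5 The Influence of Load and Regulation on Welfare

Define the *load factor*

$$
\omega(s)=\Big(\frac{H}{\bar p^2-\underline p^2}\Big)^{1/2}\in(0,1).
$$

By (2.3), $d^0/\omega$ is the largest multiple of $d^0$ that the network can deliver in a stationary state. Outside an explicit interval, the load factor alone decides the sign of the welfare effect.

**Theorem 5.1** *Let Assumption 2.1 hold, let $\alpha$ and $\beta$ be constant in time, and let $c$ be nonconstant with $c(0)=c(1)$. The limit of $W-W^0$ in (4.5) is*

$$
\begin{aligned}
&\text{positive if}\quad\omega(s)^2<\frac{M+1}{M+2+\bar p/\underline p}\quad\text{for all }s,\\
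&\text{negative if}\quad\omega(s)^2>\frac{M+1}{M+2+\underline p/\bar p}\quad\text{for all }s.
\end{aligned}
$$

*Proof.* Here $d^0$ depends on $s$ only through $c(s)$. For every continuous $f$ we have $\int_0^1\dot c\,f(c)\,\mathrm ds=0$, so $\dot c_-$ may be replaced by $\dot c_+$ in (2.6):

$$
S=\int_0^1\dot c_+(\ell^+-\ell^-)\,\mathrm ds,\qquad R=\int_0^1\dot c_+(R^++R^-)\,\mathrm ds.
$$

At each point of $G$,

$$
P^+-P^-=\frac{\bar p^2-\underline p^2-H}{P^++P^-},\qquad
\frac H{P^+}\le\frac h{P^+}+\frac{H-h}{P^-}\le\frac H{P^-}.
$$

Since $\underline p\le P^-\le P^+\le\bar p$, integration over $G$ gives

$$
\Big(1+\frac{\underline p}{\bar p}\Big)\frac{\omega^2}{1-\omega^2}
\le\frac{R^++R^-}{\ell^+-\ell^-}
\le\Big(1+\frac{\bar p}{\underline p}\Big)\frac{\omega^2}{1-\omega^2}. \tag{5.1}
$$

The first condition in the theorem makes the upper bound smaller than $M+1$, so $R<(M+1)S$. The second makes the lower bound larger than $M+1$, so $R>(M+1)S$. ∎

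The thresholds involve neither the topology nor the lengths, diameters, or friction constants of the pipes. For a narrow pressure band, both approach the load factor $\sqrt{(M+1)/(M+3)}$.

Both cases occur. Start from constant data for which no static flow vanishes, and scale the demand slopes to reach any desired load in $(0,1)$. Choose $\ell^0\in(\ell^-,\ell^+)$. Assumption 2.1 then holds for every sufficiently small cost cycle.

For $M=3$ and bounds of 40 and 70 bar, the thresholds for $\omega$ are $\sqrt{16/27}\approx0.770$ and $\sqrt{28/39}\approx0.847$. By (5.1), the consumers' loss already exceeds the entire saving $S$ when $\omega>\sqrt{28/61}\approx0.678$.

**Remark 5.2** Varying $\bar p$, as is done in [8], reveals little of this loss when pressure drops are small. Differentiation of (2.6) gives

$$
0\le-\frac{\partial R}{\partial\bar p}\le\Big(\max_s\frac H{\bar p^2-H}\Big)\frac{\partial S}{\partial\bar p}.
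$$

Consumer surplus can therefore be almost constant in $\bar p$ while lying strictly below its static level.

The loss arises because firms can enlarge the storage room by delivering less. A network operator who knows the market data can remove this incentive by announcing the storage room in advance.

**Proposition 5.3** *Let Assumption 2.1 hold, and let $\varepsilon>0$ satisfy $\ell^-+\varepsilon<\ell^0<\ell^+-\varepsilon$ on $[0,1]$. Add to (2.5) the shared constraint*

$$
\ell^-\big(d^0(t/T)\big)+\varepsilon\le\ell(t)\le\ell^+\big(d^0(t/T)\big)-\varepsilon. \tag{5.2}
$$

*Then Theorem 4.3(a) remains true. In the limit (4.4), every choice of equilibria satisfies*

$$
\mathrm{CS}-\mathrm{CS}^0\to0,\qquad W-W^0\to S_\varepsilon:=S-\varepsilon\int_0^1|\dot c|\,\mathrm ds.
$$

*Proof.* Constraint (5.2) is closed and convex, and $z^0$ satisfies it. Steps 1 and 2 above apply with profiles between $\ell^-+\varepsilon$ and $\ell^+-\varepsilon$, the bound $\Sigma(\ell)\le S_\varepsilon$ now coming from (5.2). They give existence, $\Sigma(\ell)\to S_\varepsilon$, and $\|d-d^0\|_\alpha\to0$.

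By (5.2), Lemma 4.2, and (3.4), the equilibrium pressures eventually stay a fixed distance away from their bounds. Thus the schedule $z^\eta$ of Step 3 is feasible for every $\varphi$, every such profile, and small $\eta$. It follows that $\limsup\langle d^0-d,\varphi\rangle\le0$ for all $\varphi$. Take $\varphi=\pm d^0$ and use the identities of Step 4. ∎

Suppose that $c$ is not constant and $\varepsilon\int_0^1|\dot c|\,\mathrm ds<R/(M+1)$. In the limit, the corridor then yields strictly higher welfare than both a ban on linepacking and its unrestricted use.

## 6 A Single Pipe at Arbitrary Time Scales

The test case of [8] has a short horizon, discontinuous data, and a lower bound on the injection, so Theorem 4.3 does not apply to it. We now allow all three features for one pipe with the nonlinear friction-dominated dynamics ISO3 [4]:

$$
Ap_t+q_x=0,\qquad(p^2)_x=-\sigma q^2,\qquad q(0,\cdot)=u,\quad q(L,\cdot)=d. \tag{6.1}
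$$

Solutions are defined in Appendix A. Fix any $T>0$ and flow bounds $0<\underline q<\bar q$. Fix a stationary initial state that obeys the flow and pressure bounds.

The firms choose $u_i,d_i\in L^\infty(0,T)$, with the objective and the private balance of (2.5). The shared constraints are $\underline q\le u,d\le\bar q$ and $\underline p\le p\le\bar p$. There is no ramp limit.

**Theorem 6.1** *Let $\alpha,\beta,c$ be bounded and measurable, with $\inf\alpha>0$ and $d^0>\underline q$. This game has an equilibrium, and every equilibrium has the following properties.*

*(a) For almost every $t$ with $u(t)>\underline q$, we have $d(t)\le d^0(t)$.*

*(b) Suppose that a cost difference remains unexploited after time $t_1$. That is, there are sets $I_1,I_2\subset(t_1,T)$ of positive measure with $u<\bar q$ on $I_1$, $u>\underline q$ on $I_2$, and $\sup_{I_1}c<\inf_{I_2}c$. Then $d(t)<d^0(t)$ for almost every $t<t_1$ with $u(t)>\underline q$.*

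*Proof.* The stationary flow is feasible. By Lemma A.1, the feasible pairs $(u,d)$ form a weakly compact subset of $L^2(0,T)^2$. The functional $\Phi$ is weakly upper semicontinuous, so Lemma 4.1 gives an equilibrium.

For (b), shrink $I_1$ and $I_2$ so that they have equal positive measure and $u$ stays away from the respective bound on each. Put $f=1_{I_1}-1_{I_2}$, so that $\int f=0$ and $-\int cf>0$. For (a), put $f=0$ and $t_1=T$.

Let $I\subset(0,t_1)$ be any measurable set on which $u$ and $d$ stay away from $\underline q$. With the constants $k,C$ of Lemma A.2, set

$$
\tilde d=d-\eta1_I,\qquad\tilde u=u-\eta1_I+\eta\,\frac{k|I|}Cf .
$$

For small $\eta>0$, the flow bounds and the balance hold. Lemma A.2 gives $\tilde p(0,t)\le p(0,t)$ and $\tilde p(L,t)\ge p(L,t)$ for all $t$. Since $\tilde p$ decreases in $x$, the pressure bounds hold as well.

Insert this deviation into (4.2), divide by $\eta$, and let $\eta\downarrow0$. The result is

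$$
\int_I\alpha(d^0-d)\,\mathrm dt\ge\theta\,\frac{k|I|}C\Big(-\int_0^Tcf\,\mathrm dt\Big).
$$

As $I$ is arbitrary, both claims follow where $d>\underline q$. Where $d=\underline q$, they follow from $d^0>\underline q$. ∎

Thus, in this model, consumers can pay less than the static price only while the injection is at its minimum. This agrees with the computations in [8], where consumers begin to gain once the second period is served with minimal injection. Part (b) adds that an unexploited cost difference strictly raises the price at almost all earlier times at which the injection exceeds its minimum.

## 7 Conclusion

For slowly varying markets on uncongested networks without flow reversal, we computed how the value of linepack is divided in every equilibrium of the ramp-limited Cournot game with nonlinear hyperbolic dynamics. Firms obtain at least the full saving in purchase cost, and consumers lose. With constant demand and a cyclic cost, the net effect is negative at high load. A preannounced corridor keeps almost all of the saving and removes the loss.

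The network theorem concerns the regime in which the linepack is small compared with the quantity traded over the horizon. For larger linepack we have only Theorem 6.1, which identifies when consumers on a single pipe can gain but does not give the sign of their total gain. Congestion, flow reversal, compressors, and increasing marginal costs are not covered.

## A The Friction-Dominated Pipe

After rescaling the flow, we may take $A=1$. Choose $\Gamma\in C^2(\mathbb R)$ such that $\Gamma(p)=p^2$ on $[\underline p,\bar p]$, $\Gamma'$ lies between two positive constants, and $\Gamma''$ is bounded. Let $W^{2,1}_\infty$ be the space of functions $U$ on $(0,L)\times(0,T)$ for which $U,U_t,U_x,U_{xx}$ are bounded.

Let $p_0$ be the initial pressure. A *solution* is a cumulative flow $U\in W^{2,1}_\infty$ such that $q=U_t$ and $p=-U_x$ satisfy

$$
\begin{gathered}
\Gamma(p)_x=-\sigma q^2,\qquad\underline q\le q\le\bar q,\\
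U(x,0)=-\int_0^xp_0,\qquad U(0,t)=\int_0^tu,\qquad U(L,t)=U(L,0)+\int_0^td.
\end{gathered} \tag{A.1}
$$

The pressure is then continuous up to the boundary. When it obeys the pressure bounds, (A.1) is (6.1).

We use the maximum principle for strong solutions [10, Chap. VII] in the following form. Let $\mathcal L=\partial_t-a\partial_{xx}-b\partial_x$ have measurable coefficients with $0<a_0\le a\le a_1$ and $|b|\le b_1$. If $X\in W^{2,1}_\infty$ satisfies $\mathcal LX\ge0$ almost everywhere and $X\ge0$ on the parabolic boundary, then $X\ge0$.

For two solutions, the difference $X=\tilde U-U$ satisfies

$$
\sigma(q+\tilde q)X_t=\Gamma'(\tilde p)X_{xx}+\big(\Gamma'(\tilde p)-\Gamma'(p)\big)U_{xx}.
$$

Thus $\mathcal LX=0$ for an operator of this type, where $a_0,a_1,b_1$ depend only on $\sigma$, $\Gamma$, and the flow bounds. In particular, solutions are unique.

**Lemma A.1** *For all measurable $u,d$ with values in $[\underline q,\bar q]$, problem (A.1) has a solution. If such data converge weakly in $L^2$, the pressures converge uniformly to the pressure for the limit data.*

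*Proof.* Let $\Delta=L/n$. For $1\le j\le n$, solve

$$
p_j'=\frac{q_{j-1}-q_j}\Delta,\qquad p_j(0)=p_0(j\Delta),
$$

where $q_0=u$, $q_n=d$, and the other flows $q_j>0$ are defined by $\sigma q_j^2=(\Gamma(p_j)-\Gamma(p_{j+1}))/\Delta$. These interior flows initially equal the stationary flow. They satisfy

$$
\sigma(q_j^2)'=\frac{\Gamma'(p_j)(q_{j-1}-q_j)+\Gamma'(p_{j+1})(q_{j+1}-q_j)}{\Delta^2}. \tag{A.2}
$$

The discrete maximum principle keeps them in $[\underline q,\bar q]$, so the system is solvable on $[0,T]$.

Let $U_\Delta$ be the piecewise linear interpolant of the values $\int_0^tu-\Delta(p_1+\dots+p_j)$ at the points $j\Delta$. Its time derivative at $j\Delta$ is $q_j$, and its second difference quotients in $x$ are bounded. Hence a subsequence converges uniformly, together with its $x$-derivative, to some $U\in W^{2,1}_\infty$ with the required initial and boundary values.

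Let $\chi$ be a smooth cutoff function supported in $(0,L)$. Multiply (A.2) by $\Delta\chi(j\Delta)^2q_j$, sum by parts, and use Young's inequality. This bounds the interpolated flows, and hence their squares, in $L^2(0,T;H^1_{\mathrm{loc}})$. By (A.2), the time derivatives of the interpolated squares are bounded in $L^2(0,T;H^{-1}_{\mathrm{loc}})$. The Aubin–Lions lemma [12] gives strong local convergence in $L^2$, so $U$ solves (A.1).

All these bounds are independent of $u$ and $d$, and the solution inherits them. The same compactness argument, together with uniqueness, proves the second assertion. ∎

**Lemma A.2** *There are $k,C>0$ with the following property. Let $(u,d)$ and $(\tilde u,\tilde d)=(u-w+f,\,d-w)$ take values in $[\underline q,\bar q]$, where $w\ge0$. Then, for all $t\in[0,T]$,*

$$
\min\big\{p(0,t)-\tilde p(0,t),\ \tilde p(L,t)-p(L,t)\big\}\ge k\int_0^tw-C\|f\|_{L^\infty(0,t)}.
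$$

*Proof.* Fix $t_*$, put $f_*=\|f\|_{L^\infty(0,t_*)}$, and work on $[0,t_*]$. The function

$$
X=\tilde U-U+\int_0^tw-\Big(1-\frac xL\Big)\int_0^tf
$$

vanishes on the parabolic boundary and satisfies $\mathcal LX\ge w-C_1f_*$ for a constant $C_1$.

Fix $\kappa>b_1/a_0$. Choose $\phi\in C^2([0,L])$ with $0<\phi\le1$ in $(0,L)$ that equals $e^{\kappa x}-1$ near $0$ and $e^{\kappa(L-x)}-1$ near $L$. Near the ends, $a\phi_{xx}+b\phi_x\ge0$. Hence $a\phi_{xx}+b\phi_x\ge-\gamma\phi$ on the whole pipe, for some $\gamma>0$ that is independent of the two solutions. With

$$
\mu(t)=\int_0^te^{-\gamma(t-\tau)}w(\tau)\,\mathrm d\tau,
$$

we obtain $\mathcal L(\mu\phi)\le w\phi\le w$.

For large $C_2$, the function $\psi(x)=C_2(1-e^{-\kappa x})$ satisfies $\mathcal L\psi\ge1$, and so does $\psi(L-x)$. The maximum principle gives

$$
X\ge\mu\phi-C_1f_*\psi(x),\qquad X\ge\mu\phi-C_1f_*\psi(L-x).
$$

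The first inequality is an equality at $x=0$, and the second is an equality at $x=L$. Therefore

$$
X_x(0,t_*)\ge\kappa\mu(t_*)-Cf_*,\qquad X_x(L,t_*)\le-\kappa\mu(t_*)+Cf_*.
$$

The claim follows from $X_x=p-\tilde p+L^{-1}\int_0^tf$ and $\mu(t_*)\ge e^{-\gamma T}\int_0^{t_*}w$. ∎
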